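# CONVEXITY OF WEAKLY COMPACT CHEBYSHEV SETS IN SMOOTH BANACH SPACES

Claude

*Autonomous unpublished manuscript*

**Abstract**

The uniqueness set of a subset $F$ of a real Banach space consists of the points having exactly one nearest point in $F$. If it is the whole space, $F$ is called a Chebyshev set. We prove that every weakly compact Chebyshev set in a smooth Banach space is convex. No reflexivity, strict convexity or Kadec–Klee condition is required. The same conclusion holds for weak\* closed sets in smooth dual spaces, and for weakly sequentially closed sets in smooth reflexive spaces. Consequently, the weakly closed Chebyshev sets coincide with the non-empty closed convex sets exactly when the space is reflexive, strictly convex and smooth. In contrast, every separable non-reflexive Banach space has an equivalent smooth norm admitting a non-convex, weakly sequentially closed Chebyshev set. We apply the results to tie-breaking in infinite horizon optimization.

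**Key Words and Phrases**

Uniqueness set, Chebyshev set, smooth norm, weak compactness, reflexivity, nearest-point selection, infinite horizon optimization.

## 1 Introduction

Schochetman and Smith [13] break ties among finite horizon optimal strategies by choosing one nearest to a reference point $p$. If the optimal sets converge to $F$, these choices converge whenever $p$ belongs to the *uniqueness set* $F^1$, that is, whenever $p$ has exactly one nearest point in $F$. Since $F$ is unknown, the most useful case is the one in which every $p$ has this property. Their paper ends by observing that convexity of $F$ suffices in a Hilbert space. We ask when convexity is also necessary, with $p$ ranging over an ambient Banach space $X$.

A set with $F^1=X$ is called a *Chebyshev set*. Bunt and Motzkin showed that Chebyshev sets in Euclidean space are convex; see [1,4] for surveys and [19] for general finite-dimensional norms. It was recently shown in [18] that every infinite-dimensional Hilbert space contains a non-convex Chebyshev set. An infinite-dimensional Bunt–Motzkin theorem therefore needs a further hypothesis. In optimization the natural one is compactness or closedness in a weak topology, since this is usually what makes optimal solutions exist.

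Under such hypotheses, the earlier results are as follows. Vlasov [16] proved that boundedly *norm* compact Chebyshev sets in smooth Banach spaces are convex. Klee [8] and Efimov and Stechkin [3] treated weakly closed sets in uniformly convex, uniformly smooth spaces. Vlasov [17] proved convexity when the nearest-point map is norm continuous and $X^*$ is strictly convex. This covers weakly closed sets in smooth reflexive spaces with the Kadec–Klee property, under which weak and norm convergence of sequences agree on the unit sphere. Other conditions on the norm are studied by Megginson [9] and Kanellopoulos [6]. To our knowledge, it has remained open whether smoothness alone suffices, even for weakly compact sets in reflexive spaces.

We show that it does. The difficulty is that the nearest-point map is only known to be continuous from the norm topology to the weak topology, so Schauder's theorem applies in neither. We instead find a fixed point in a finite-dimensional simplex of linear functionals. Each functional determines a reference point, and the nearest points to that reference point determine new functionals. This composition needs only norm-to-weak continuity.

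In section 2 we fix notation. Section 3 contains the selection and fixed point lemmas. In section 4 we prove the convexity theorems and characterize the spaces in which the weakly closed Chebyshev sets are the closed convex sets. Uniqueness is needed only on a dense convex set of reference points, a formulation which Tsar'kov [14] used in uniformly convex spaces. In section 5 we show that the theorem on weakly sequentially closed sets characterizes reflexivity among separable spaces. Section 6 returns to tie-breaking.

## 2 Topologies and Nearest Points

Let $X$ be a real Banach space. It is *smooth* if its norm is Gâteaux differentiable at every non-zero point. Equivalently, each unit vector is normed by exactly one unit functional. In this case $\frac12\|\cdot\|^2$ has a Gâteaux derivative $J(x)\in X^*$ at every $x$, including $x=0$.

Fix a linear subspace $Z$ of $X^*$ such that

$$\|x\|=\sup\{\phi(x):\phi\in Z,\ \|\phi\|\le1\},\qquad x\in X,$$

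and let $\tau$ be the topology $\sigma(X,Z)$. Then $\tau$ is Hausdorff and closed balls are $\tau$-closed. The principal examples are the weak topology and, when $X$ is a dual space with its dual norm, the weak\* topology.

A set $F$ is *boundedly $\tau$-compact* if its intersection with every closed ball is $\tau$-compact. Unless stated otherwise, $F$ denotes a non-empty set of this kind. Put

$$d(z)=\inf_{a\in F}\|z-a\|,\qquad P(z)=\{a\in F:\|z-a\|=d(z)\}.$$

**Lemma 2.1** *Each $P(z)$ is non-empty, and $F$ is norm closed. If $z_n\to z$ in norm and $a_n\in P(z_n)$, then $\{a_n\}$ has a $\tau$-cluster point in $P(z)$.*

Proof: The sets $\{a\in F:\|z-a\|\le d(z)+\epsilon\}$, $\epsilon>0$, are non-empty, nested and $\tau$-compact. Their intersection $P(z)$ is therefore non-empty. In particular, $d(z)=0$ implies $z\in F$. Since $\|z-a_n\|\le d(z)+2\|z_n-z\|$, the sequence $\{a_n\}$ eventually lies in each of these sets. ∎

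We say that $F$ satisfies *condition (U)* if there is a norm dense convex set $Y\subseteq X$ such that $P(z)$ is convex for every $z\in Y$. This holds if $F^1$ contains a dense convex set, and in particular if $F$ is Chebyshev. It also holds if $F$ is convex. All of these properties are preserved by translation.

## 3 Selection Results

Let $\Delta=\{\lambda\in\mathbb R^k:\lambda_i\ge0,\ \sum_i\lambda_i=1\}$. Given $\phi_1,\dots,\phi_k\in Z$, write $\phi_\lambda=\sum_i\lambda_i\phi_i$. Continuity of maps into $X$ always refers to the norm. The first lemma is Browder's [2].

**Lemma 3.1** *Let $C_\lambda$, $\lambda\in\Delta$, be non-empty convex subsets of $X$ such that $\{\lambda:x\in C_\lambda\}$ is open in $\Delta$ for every $x$. Then there is a continuous $z:\Delta\to X$ with $z(\lambda)\in C_\lambda$ for all $\lambda$.*

Proof: Finitely many sets $\{\lambda:x_j\in C_\lambda\}$ cover $\Delta$. Take a subordinate partition of unity $\{\beta_j\}$ and put $z(\lambda)=\sum_j\beta_j(\lambda)x_j$. ∎

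The next lemma is a continuous version of the Bishop–Phelps theorem. It is an instance of the parametric variational principles of Georgiev [5] and Veselý [15]. We include a proof.

**Lemma 3.2** *If $X$ is smooth and $\epsilon>0$, then there is a continuous $u:\Delta\to X$ such that*

$$\|J(u(\lambda))-\phi_\lambda\|\le\epsilon,\qquad\lambda\in\Delta.$$

Proof: Put $h_0(\lambda,x)=\frac12\|x\|^2-\phi_\lambda(x)$. We construct continuous maps $u_n:\Delta\to X$, $n\ge1$, and set

$$h_n(\lambda,x)=h_{n-1}(\lambda,x)+\epsilon2^{-n}\|x-u_n(\lambda)\|,\qquad m_n(\lambda)=\inf_x h_n(\lambda,x).$$

Suppose $h_{n-1}$ has been defined. By coercivity, its infimum in $x$ may be taken over a ball independent of $\lambda$. The functions $h_{n-1}(\cdot,x)$ are equicontinuous for $x$ in this ball, so $m_{n-1}$ is continuous. Since $h_{n-1}$ is convex in $x$, Lemma 3.1 gives a continuous $u_n$ with

$$h_{n-1}(\lambda,u_n(\lambda))<m_{n-1}(\lambda)+4^{-n}.$$

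We now suppress $\lambda$. We have $m_n\le h_n(u_n)<m_{n-1}+4^{-n}$, and hence

$$\epsilon2^{-n}\|u_{n+1}-u_n\|\le h_n(u_{n+1})-m_{n-1}<2\cdot4^{-n}.$$

Thus $u_n$ converges uniformly to a continuous map $u$. The functions $h_n$ converge uniformly on bounded sets to a function $h_\infty$. Passing to the limit in $h_n(u_{n+1})\le h_n(x)+4^{-n-1}$ shows that $u$ minimizes $h_\infty$. Since $h_\infty-h_0$ is $\epsilon$-Lipschitz,

$$h_0(x)\ge h_0(u)-\epsilon\|x-u\|,\qquad x\in X.$$

Taking directional derivatives at $u$ gives the result. ∎

Condition (U) is used only in the following lemma. In a related spirit, Ricceri [12] derives minimax equalities from uniqueness of minimizers.

**Lemma 3.3** *Suppose $F$ satisfies (U). Let $\phi_1,\dots,\phi_k\in Z$ and let $z:\Delta\to X$ be continuous. Then there exist $\lambda\in\Delta$ and $a\in P(z(\lambda))$ such that*

$$\phi_\lambda(a)=\min_i\phi_i(a).$$

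Proof: First suppose $z(\Delta)\subseteq Y$. Let $L=(\phi_1,\dots,\phi_k):X\to\mathbb R^k$. The sets $L(P(z(\lambda)))$ are non-empty and convex, and they all lie in one compact cube $Q$. By Lemma 2.1 and the $\tau$-continuity of $L$, the correspondence $\lambda\mapsto L(P(z(\lambda)))$ has closed graph. Hence

$$(\lambda,y)\mapsto\{\mu\in\Delta:\mu\cdot y=\min_i y_i\}\times L(P(z(\lambda)))$$

is a correspondence from $\Delta\times Q$ to itself with closed graph and non-empty convex values. By Kakutani's theorem it has a fixed point $(\lambda,y)$. Any $a\in P(z(\lambda))$ with $La=y$ is as required.

In general, apply Lemma 3.1 to the sets $\{x\in Y:\|x-z(\lambda)\|<1/n\}$. This gives continuous maps $z_n:\Delta\to Y$ converging uniformly to $z$. Let $\lambda_n$ and $a_n$ be supplied by the first case. We may assume $\lambda_n\to\lambda$, so that $z_n(\lambda_n)\to z(\lambda)$. By Lemma 2.1, $\{a_n\}$ has a $\tau$-cluster point $a\in P(z(\lambda))$, and the equality passes to the limit. ∎

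## 4 Uniqueness Sets and Convexity

The first two proofs begin in the same way. Suppose $F$ is $\tau$-closed and not convex. Since $F$ is norm closed, it contains two points whose midpoint it omits. After a translation,

$$b\in F,\qquad -b\in F,\qquad 0\notin F.\tag{1}$$

Some $\tau$-neighborhood $\{x:|\phi_i(x)|<1\text{ for all }i\}$, defined by finitely many $\phi_i\in Z$, misses $F$. After adding their negatives to the list, we have

$$\min_{1\le i\le k}\phi_i(a)\le-1,\qquad a\in F.\tag{2}$$

By (2) and Lemma 3.3, condition (U) must fail if there is a continuous $z:\Delta\to X$ such that

$$\phi_\lambda(a)>-1,\qquad \lambda\in\Delta,\ a\in P(z(\lambda)).\tag{3}$$

**Theorem 4.1** *Let $X$ be smooth, and let $F$ be bounded and $\tau$-compact. Then $F$ is convex if and only if it satisfies (U). In particular, every weakly compact Chebyshev set in a smooth Banach space is convex.*

Proof: Convex sets satisfy (U). Suppose $F$ is not convex, and arrange (1) and (2). Let $M=\sup_{a\in F}\|a\|$, and take $u$ from Lemma 3.2 with $\epsilon=1/(2M)$. For $t>0$, define

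$$E_t(x)=\frac{\|x+tb\|^2+\|x-tb\|^2-2\|x\|^2}{4t}.$$

Each $E_t$ is continuous. By convexity and smoothness, $E_t(x)$ decreases to zero as $t\downarrow0$, for every $x$. By Dini's theorem, we can fix $t$ so that $E_t<1/2$ on the compact set $u(\Delta)$.

Put $z(\lambda)=u(\lambda)/t$. Let $a\in P(z(\lambda))$ and write $x=u(\lambda)$. Since $\pm b\in F$, we have $\|x-ta\|\le\|x\pm tb\|$. Therefore

$$\|x\|^2-2t\,J(x)(a)\le\|x-ta\|^2\le\tfrac12\left(\|x+tb\|^2+\|x-tb\|^2\right).$$

It follows that $J(x)(a)\ge-E_t(x)>-1/2$, and so

$$\phi_\lambda(a)\ge J(x)(a)-\epsilon M>-1.$$

This is (3), so (U) fails. The last assertion follows because weakly compact sets are bounded. ∎

When the functionals in $Z$ attain their norms, boundedness is unnecessary.

**Theorem 4.2** *Let $X$ be the dual of a Banach space $Z$, and suppose its dual norm is smooth. A non-empty weak\* closed set $F\subseteq X$ is convex if and only if it satisfies (U).*

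Proof: By Alaoglu's theorem, $F$ is boundedly weak\* compact. Suppose it is not convex, and arrange (1) and (2). Put

$$g(z)=\tfrac12(\|z+b\|+\|z-b\|),\qquad C_\lambda=\{z:\|\phi_\lambda\|\,g(z)-\phi_\lambda(z)<1\}.$$

Each $C_\lambda$ is convex, and $\{\lambda:z\in C_\lambda\}$ is open for each $z$. If $\phi_\lambda=0$, then $C_\lambda=X$. Otherwise $\phi_\lambda$, being an element of the predual, attains its norm at a unit vector $v$. Smoothness at $v$ gives $g(Rv)-R\to0$ as $R\to\infty$. Hence $Rv\in C_\lambda$ for large $R$.

Let $z(\lambda)\in C_\lambda$ be given by Lemma 3.1. Since $d\le g$, every $a\in P(z(\lambda))$ satisfies

$$\phi_\lambda(a)\ge\phi_\lambda(z(\lambda))-\|\phi_\lambda\|\,d(z(\lambda))>-1.$$

This is again (3). ∎

The next theorem requires no assumption on the norm. Its conclusion is Vlasov's almost convexity, which he derived from norm continuity of the nearest-point map [17].

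**Theorem 4.3** *Let $X$ be any Banach space, and let $F$ be boundedly $\tau$-compact and satisfy (U). Then*

$$\sup_{\|z-x\|\le r}d(z)=d(x)+r,\qquad x\notin F,\ r>0.$$

Proof: Since $d$ is 1-Lipschitz, only the lower bound needs proof. Translate so that $x=0$, and fix $0<\eta<\rho<d(0)$. The set

$$K=\{a\in F:\|a\|\le d(0)+2r\}$$

is $\tau$-compact, and it contains $P(z)$ whenever $\|z\|\le r$. Every point of $K$ has norm greater than $\rho$. By compactness, there are $\phi_1,\dots,\phi_k\in Z$ of norm at most one such that $\min_i\phi_i<-\rho$ on $K$.

Lemma 3.1 gives a continuous map $z$ with

$$\|z(\lambda)\|\le r,\qquad\phi_\lambda(z(\lambda))>r\|\phi_\lambda\|-\eta.$$

Choose $\lambda$ and $a$ by Lemma 3.3. Then $\phi_\lambda(a)<-\rho$, so

$$\|\phi_\lambda\|\,d(z(\lambda))\ge\phi_\lambda(z(\lambda)-a)>r\|\phi_\lambda\|+\rho-\eta.$$

As $\|\phi_\lambda\|\le1$ and $\rho-\eta>0$, this implies $d(z(\lambda))>r+\rho-\eta$. Let $\eta\to0$ and $\rho\to d(0)$. ∎

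**Corollary 4.4** *Suppose that either*

*(a) $X^*$ is strictly convex and $F$ is boundedly $\tau$-compact, or*

*(b) $X$ is smooth and reflexive and $F$ is a non-empty weakly sequentially closed set.*

*Then $F$ is convex if and only if it satisfies (U).*

Proof: In case (b), $X^*$ is strictly convex, and $F$ is boundedly weakly compact by the Eberlein–Šmulian theorem. So it suffices to treat (a), where we follow Vlasov's argument with nested balls.

Suppose (U) holds, $a_1,a_2\in F$, and $x=(a_1+a_2)/2\notin F$. Put $z_0=x$ and $r_n=n+d(x)/2$. Theorem 4.3 gives, inductively, points $z_n$ with

$$\|z_{n+1}-z_n\|\le1,\qquad d(z_n)>r_n.$$

The open balls with centers $z_n$ and radii $r_n$ increase. Their union is therefore an open convex set which misses $F$. Separating it from $a_j$ gives a unit functional $\psi_j$ with

$$\psi_j(z_n)\ge r_n+\psi_j(a_j),\qquad n\ge0,\ j=1,2.$$

Since $\|z_n\|\le\|x\|+n$, we obtain $\|\psi_1+\psi_2\|=2$. Hence $\psi_1=\psi_2$. Averaging the two inequalities for $n=0$ now gives $r_0\le0$, a contradiction. ∎

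**Theorem 4.5** *The following are equivalent for a Banach space $X$.*

*(i) $X$ is reflexive, strictly convex and smooth.*

*(ii) The weakly closed Chebyshev sets are exactly the non-empty closed convex sets.*

*(iii) The weakly sequentially closed Chebyshev sets are exactly the non-empty closed convex sets.*

Proof: The Day–James theorem [10, section 5.1] states that all non-empty closed convex sets are Chebyshev if and only if $X$ is reflexive and strictly convex. Closed convex sets are weakly closed. Thus (i) implies (ii) and (iii) by Corollary 4.4.

Conversely, either (ii) or (iii) implies reflexivity and strict convexity. Smoothness follows from a classical example. Suppose a unit vector $v$ is normed by distinct unit functionals $\psi_1,\psi_2$. They are linearly independent, so the weakly closed set $F=\{x:\max_j\psi_j(x)\ge0\}$ is not convex. If $\max_j\psi_j(x)=-r<0$, then $d(x)=r$ and $x+rv\in P(x)$. Any nearest point has the form $x+rw$, where $\|w\|=1$ and $\psi_j(w)=1$ for some $j$. Strict convexity forces $w=v$. So $F$ is Chebyshev, contrary to both (ii) and (iii). ∎

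**Remark** These results do not decide whether an unbounded, boundedly weakly compact Chebyshev set is convex in every smooth Banach space. By Corollary 4.4, a counterexample would require a dual space which is not strictly convex.

## 5 Sequential Closedness and Reflexivity

We now show that reflexivity in Corollary 4.4(b) is sharp among separable spaces. Let $X$ be separable and non-reflexive. We construct a differentiable convex function, and then a smooth norm in which it has exactly one direction of steepest ascent at each point. The idea of coding a $G_\delta$ set into a non-reflexive unit ball goes back to Kaufman's work on norm-attaining functionals [7].

Let $\mathcal D$ be the family of half-open dyadic subintervals of $[0,1)$ of length at most $1/2$. Let $\Omega=\{-1,0,1\}^{\mathcal D}$, with its compact product topology. Let $S$ consist of those $\kappa\in\Omega$ with the following properties.

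(S1) If $I'\subseteq I$ and $\kappa_I\ne0$, then $\kappa_{I'}=\kappa_I$.

(S2) If $\kappa_I=0$, then $I$ contains intervals $I',I''$ with $\kappa_{I'}=1$ and $\kappa_{I''}=-1$.

(S3) The intervals with $\kappa_I\ne0$ cover almost all of $[0,1)$.

Each $\kappa\in S$ defines almost everywhere a function $s_\kappa$, equal to $\kappa_I$ on $I$ whenever $\kappa_I\ne0$. By (S2), $\kappa_I\ne0$ exactly when $s_\kappa$ is almost everywhere constant on $I$. Hence $s_\kappa$ determines $\kappa$. Defining $\kappa$ by this same rule shows that, if a function is continuous and non-zero at almost every point, its sign equals some $s_\kappa$.

Condition (S1) is closed. Condition (S2) is open for each fixed $I$. Condition (S3) is the intersection over $n$ of the open conditions that the covered measure exceed $1-1/n$. Thus $S=\bigcap_{k\ge1}O_k$ with each $O_k$ open. Write $O_k$ as a disjoint union of clopen sets $O_{kj}$, $j\ge1$, allowing empty sets.

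By the theorem of Singer and Pełczyński [11], a non-reflexive Banach space contains a bounded basic sequence on which some $\sigma\in X^*$ is identically one. Label its terms

$$e_0,\qquad e_I\quad(I\in\mathcal D),\qquad e_{kj}\quad(k,j\ge1).$$

The coefficient functionals are uniformly bounded. Extend them to functionals $e_0^*,e_I^*,e_{kj}^*$ on $X$ of norm at most $C$. Define

$$Tx=\sum_{I\in\mathcal D}|I|^2e_I^*(x)\mathbf 1_I,\qquad q(x)=|e_0^*(x)|+\|Tx\|_1.$$

The terms with $|I|=2^{-n}$ have a sum bounded by $C4^{-n}\|x\|$. Hence the series converges uniformly, and $T:X\to L_1[0,1)$ is compact. Let $\iota(t)=t$.

**Lemma 5.1** *For every $x\in X$, there is a unique $\kappa\in S$ with $\operatorname{sign}(Tx-\iota)=s_\kappa$ almost everywhere.*

Proof: The function $Tx$ is continuous at every non-dyadic point. On a dyadic interval of length $2^{-n}$, it differs from a constant by at most $C4^{-n}\|x\|$. The set $\{Tx=\iota\}$ therefore meets that interval in measure at most $2C4^{-n}\|x\|$. Summing over the $2^n$ intervals and letting $n\to\infty$ shows that this set is null. ∎

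For $\kappa\in\Omega$, put $v_\kappa=\sum_I|I|^2\kappa_Ie_I$. Since $\sum_I|I|^2=1$, this vector depends continuously on $\kappa$. Also $\|Tv_\kappa\|_1\le1/15$. For $\kappa\in S$, define

$$u_\kappa=(1-\|Tv_\kappa\|_1)e_0+v_\kappa+\sum_{k,j}2^{-k}\mathbf 1_{O_{kj}}(\kappa)e_{kj}.\tag{4}$$

The set $W=\{u_\kappa:\kappa\in S\}$ is bounded, and

$$q(u_\kappa)=1,\qquad e_0^*(u_\kappa)\ge\tfrac12,\qquad\operatorname{sign}Tu_\kappa=s_\kappa\ \text{ almost everywhere}.\tag{5}$$

**Lemma 5.2** *If $y\in\overline{\operatorname{co}}(W\cup-W)$ and $q(y)=1$, then $y\in W\cup-W$.*

Proof: For $w,w'\in\operatorname{co}W$ and $0\le\alpha\le1$, cancellation in the $e_0$ coordinate gives

$$q(\alpha w-(1-\alpha)w')\le1-\min(\alpha,1-\alpha).$$

After replacing $y$ by $-y$ if necessary, we may therefore assume $y\in\overline{\operatorname{co}}\,W$. Write $y=\lim_n\int u_\kappa\,d\mu_n$, where the $\mu_n$ are finitely supported probability measures on $S$. We may assume that they converge weakly to a probability measure $\mu$ on $\Omega$.

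The first two terms of (4) are continuous on $\Omega$, so their integrals converge in norm to their $\mu$-integrals. The integrals of the third term must then also converge in norm, say to $w$. This vector lies in the closed span of the $e_{kj}$. Since each $O_{kj}$ is clopen, its coefficients are $2^{-k}\mu(O_{kj})$. The functional $\sigma$ equals one on each of the approximating vectors, so

$$1=\sigma(w)=\sum_k2^{-k}\mu(O_k).$$

Thus $\mu(S)=1$ and $y=\int u_\kappa\,d\mu$. The equality $q(y)=1$ now says that

$$\Big\|\int Tv_\kappa\,d\mu\Big\|_1=\int\|Tv_\kappa\|_1\,d\mu.$$

Pairing with $\operatorname{sign}Ty$ and using (5), we find that $s_\kappa=\operatorname{sign}Ty$ for $\mu$-almost every $\kappa$. Since $s_\kappa$ determines $\kappa$, the measure $\mu$ is a point mass. ∎

**Lemma 5.3** *There is an equivalent smooth norm $N\ge q$ on $X$ such that*

$$\{x:N(x)=q(x)=1\}=W\cup-W.$$

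Proof: Let $M=2\sup_{w\in W}\|w\|$ and $A(x)=\max(q(x),\|x\|/M)$. This equivalent norm agrees with $q$ near every point of $W\cup-W$. By (5), it is Gâteaux differentiable at those points. Let $A^*$ be its dual norm, and choose $\{x_j\}_{j\ge1}$ dense in $\{A\le1/2\}$. For $\psi\in X^*$, put

$$|\psi|=\Big(\sum_j2^{-j}\psi(x_j)^2\Big)^{1/2},\qquad h(\psi)=\sup_{w\in W}|\psi(w)|,$$

$$H_n(\psi)=\max\Big\{h(\psi),\ \Big(1-\frac1n\Big)A^*(\psi)+\frac1n|\psi|\Big\},\qquad N^*=\sum_{n\ge1}2^{-n}H_n.$$

We have $|\cdot|\le A^*/2$ and $h\le H_n\le A^*$. The norm $N^*$ is weak\* lower semicontinuous, and $\max(h,A^*/8)\le N^*\le A^*$. It is therefore dual to an equivalent norm $N\ge A$, with $N=1$ on $W$.

We claim that $N(x)=A(x)=1$ implies $x\in W\cup-W$. Choose $\psi$ with $A^*(\psi)=\psi(x)=1$. Then $N^*(\psi)=1$, so $H_n(\psi)=1$ for all $n$. The second entry in the maximum is less than one at $\psi$. Hence each $H_n$ agrees with $h$ on some neighborhood of $\psi$. For $\chi\in X^*$ and $t>0$,

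$$\chi(x)\le\sum_n2^{-n}\,\frac{H_n(\psi+t\chi)-H_n(\psi)}{t}.$$

Each quotient is bounded in absolute value by $A^*(\chi)$, and each is at most $h(\chi)$ for sufficiently small $t$. Thus $\chi(x)\le h(\chi)$ for every $\chi$, which gives $x\in\overline{\operatorname{co}}(W\cup-W)$. In particular $\|x\|\le M/2$, so $q(x)=1$. Lemma 5.2 proves the claim, and with it the displayed equality of sets.

It remains to pr�ove smoothness. Suppose a point $x$ with $N(x)=1$ has two distinct norming functionals. The function $N^*$ equals one on the segment joining them, so every $H_n$ is affine there.

Suppose $h(\psi)<A^*(\psi)$ at an interior point $\psi$ of the segment. Then, for large $n$, the function $H_n$ agrees near $\psi$ with the second entry of its maximum. This makes the inner product norm $|\cdot|$ affine on a subsegment. That is impossible, because the line containing the segment misses the origin.

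Hence $h=N^*=A^*=1$ on the open segment. It follows that $A(x)=1$ and that every functional in the open segment norms $x$ for $A$. By the claim, $x\in W\cup-W$, where $A$ is differentiable. This is a contradiction. ∎

**Theorem 5.4** *The following are equivalent for a separable Banach space $X$.*

*(i) $X$ is reflexive.*

*(ii) For every equivalent smooth norm on $X$, every weakly sequentially closed Chebyshev set is convex.*

Proof: Corollary 4.4 shows that (i) implies (ii). Suppose $X$ is not reflexive. Equip it with the norm $N$, and define

$$f(x)=e_0^*(x)+\|Tx-\iota\|_1,\qquad G=\{x:f(x)\ge0\}.$$

Since $T$ is compact, $G$ is weakly sequentially closed. For fixed $I$, the two points

$$\pm Re_I-\|\pm RTe_I-\iota\|_1\,e_0$$

belong to $G$, while their midpoint does not when $R$ is large. So $G$ is not convex.

Let $f(x)=-r<0$, and let $\kappa$ be given by Lemma 5.1. The function $f$ is 1-Lipschitz for $q$, and hence for $N$. By (5), $f(x+ru_\kappa)=0$. Thus the distance from $x$ to $G$ is $r$, and $x+ru_\kappa$ is a nearest point.

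Let $x+rv$ be any nearest point, so that $N(v)=1$. Then

$$r\le re_0^*(v)+\|Tx-\iota+rTv\|_1-\|Tx-\iota\|_1\le rq(v)\le r.$$

Equality throughout implies $q(v)=1$, $e_0^*(v)\ge0$, and $(Tx-\iota)\,Tv\ge0$ almost everywhere. By Lemma 5.3 and (5), $v=u_{\kappa'}$ with $s_{\kappa'}=s_\kappa$. Therefore $v=u_\kappa$, and $G$ is Chebyshev. ∎

## 6 Application to Infinite Horizon Optimization

Let $X$ be a smooth, strictly convex Banach space of real decision sequences, and suppose the unit vectors form a monotone Schauder basis. Thus truncation at a finite horizon does not increase the norm, and the truncations of a strategy converge to it. We may take $Z$ to be the span of the coordinate functionals, so that $\tau$ is the product topology.

Call a set *admissible* if it is non-empty, norm bounded and compact in the product topology. For example, the optimal set of a product-continuous cost over an admissible feasible set is admissible. We assume no further relation between coordinatewise convergence and norm convergence. Unlike in [13], reference points need not be feasible.

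**Theorem 6.1** *Let $X$ be as above and let $F$ be admissible. The following are equivalent.*

*(i) $F$ is convex.*

*(ii) $F^1=X$.*

*(iii) Every finitely supported reference point belongs to $F^1$.*

*(iv) Whenever admissible sets $F_n$ converge to $F$ in the Hausdorff metric of the norm, $p\in X$, and $x_n$ is a nearest point to $p$ in $F_n$, the sequence $\{x_n\}$ converges coordinatewise.*

Proof: Lemma 2.1 and strict convexity show that (i) implies (ii), and clearly (ii) implies (iii). The finitely supported sequences form a dense convex set, so (iii) implies (i) by Theorem 4.1.

Assume (ii), and let $F_n$, $p$ and $x_n$ be as in (iv). Choose $y_n\in F$ with $\|x_n-y_n\|\to0$. Hausdorff convergence gives $\|p-y_n\|\to d(p)$. Every $\tau$-cluster point of $\{y_n\}$ is therefore the unique element of $P(p)$. By compactness, $y_n$ converges coordinatewise to this element, and so does $x_n$.

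Finally, suppose $P(p)$ contains distinct points $a$ and $a'$. Put

$$x_n=\begin{cases}a+(p-a)/n,&n\text{ even},\\ a'+(p-a')/n,&n\text{ odd},\end{cases}\qquad F_n=F\cup\{x_n\}.$$

Then $F_n\to F$, and $x_n$ is the unique nearest point to $p$ in $F_n$. The sequence $\{x_n\}$ does not converge coordinatewise. Hence (iv) implies (ii). ∎

In this setting, therefore, the convexity assumed at the end of [13] is also necessary for every reference point to be a uniqueness point.
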